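# Fixed Priority Lists for Health Facility Location: The Price of Stability Under Changing District Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the LEG framework for health facility location, an advisor decides how many facilities each district receives and a solver decides where they go. When the advisor moves one facility between districts, the solver may relocate all the others. We ask how much coverage must be given up to prevent this. A solver that never makes extra relocations amounts to a fixed priority list of sites in each district, so the lists must serve all quota vectors at once. For a monotone submodular objective and $r$ districts, we show that the optimal worst-case loss factor is $\Theta(\sqrt r)$, and we attain it in deterministic polynomial time. If every funded district receives at least two facilities, the loss falls to $r^{1/3}$, up to factors logarithmic in the number of sites. No larger constant minimum lowers this exponent. Finally, polynomially many value queries cannot find these better lists: they leave the exponent at $1/2$.

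**Keywords:** Health Facility Location, Submodular Optimization, Priority Lists, Stability

## 1 Introduction

Facility planning is often split between two levels. Experts negotiate the share of each district, and an algorithm turns the shares into sites. Trabelsi, Xiong, Getnet, Verguet and Tambe [13] build their LEG framework on this split. A language model proposes a district allocation, the procedure GuidedGreedy selects grid cells, and the result informs the next proposal. For the sake of stability, each proposal may move at most two facilities between districts.

That rule stabilizes the quotas but not the sites. Service areas cross district borders, so one move can change every selected cell (Section 3.2). A district whose share was never in dispute may then lose the sites it had agreed on.

We therefore ask what a solver can guarantee if moving one unit of quota must relocate only that facility. To our knowledge, this question has not been studied.

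### 1.1 Process description

Before any advice is given, the planner publishes an ordering of the candidate cells of each district. The advisor then chooses any quotas, with full knowledge of the lists. Each district builds at the top of its list. We compare the outcome with the best plan that has the same quotas.

### 1.2 Contributions

▷ *A tight bound for all quotas.* We construct lists that lose a factor of at most $26\sqrt r$ on every quota vector. A loss of $\lfloor\sqrt r\rfloor$ can be unavoidable.

▷ *A better exponent from a second facility.* If no quota equals one, there are lists with loss $O(r^{1/3}\log^2(2n))$, where $n$ is the number of cells. One fair coin gives the same bound in expectation for every quota vector.

▷ *No further gain from larger minimums.* For every fixed minimum quota $K\ge2$, the optimal exponent is $1/3$.

▷ *A gap between existence and computation.* With polynomially many value queries, the optimal exponent is $1/2$ for every fixed $K$.

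## 2 Related Works

### 2.1 Health facility location

The guarantee in [13] compares one run of GuidedGreedy with the unconstrained optimum. It does not relate the plans for different quotas. Choo et al. [4] obtain nested $1/2$-approximate plans along one sequence of quotas, determined by target proportions. Our lists must work along all sequences simultaneously.

### 2.2 Incremental and consistent maximization

For one district, the greedy order loses at most $e/(e-1)$ at every budget [11], and Bienkowski et al. [2] recently improved on greedy. Using such an order separately in each district gives only an $O(r)$ bound. Algorithms with bounded recourse [3, 6] also limit changes to a solution, but their output may depend on the history of updates. Ours depends only on the current quotas.

### 2.3 Decisions from local information

The closest result is Fujii's strategy representability gap [8]. If each of $r$ players chooses an action knowing only its own type, and types are correlated, the worst-case loss in expected submodular welfare is $\Theta(\sqrt r)$. With quotas as types, the minimax theorem turns this into a random rule with loss $O(\sqrt r)$ in expectation. That rule need not be nested or efficiently computable. Theorem 1 obtains the same order with deterministic, efficiently computable lists. Theorem 2 shows that for quotas, randomization beats the exponent $1/2$.

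### 2.4 Universal solutions and sketches

Jia et al. [10] introduced universal set cover, where one fixed assignment must serve every subset of elements. Our grouping in Appendix A.2 adapts their square-root greedy score. It also uses groups with uniform marginal values, as the sketches of Cohavi and Dobzinski [5] do. Our lower bounds use the matroids of Balcan and Harvey [1] and the hidden-set technique of Goemans et al. [9] and Svitkina and Fleischer [12].

## 3 Settings and Problem Formulation

### 3.1 Settings

As in [13], the $n$ candidate cells form a set $V=T_1\uplus\dots\uplus T_r$ of nonempty districts, and $h_i(S)=|S\cap T_i|$. A *district allocation* is an integer vector $d$ with $0\le d_i\le|T_i|$.

The objective $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. Population coverage is the main example. We write $f(X\mid W)=f(X\cup W)-f(W)$ and
$$F(d)=\max\{f(S):h(S)=d\}.$$

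We use two standard consequences of submodularity. For any sets $W,X_1,\dots,X_m$ and any $J\subseteq[m]$,
$$f(X_1\cup\dots\cup X_m)\le f(W)+\sum_j f(X_j\mid W),\tag{1}$$
$$\sum_{j\in J}f(X_j\mid X_1\cup\dots\cup X_{j-1})\le f\Big(\bigcup_{j\in J}X_j\Big).\tag{2}$$

### 3.2 Problem formulation

Fix a budget $b$. A *solver* maps each allocation $d$ of total $b$ to a set $\sigma(d)$ with $h(\sigma(d))=d$. It is *stable* if $|\sigma(d)\setminus\sigma(d')|=1$ whenever $d'$ is obtained from $d$ by moving one unit.

**An example.** Take districts $0,\dots,b$ and villages $0,\dots,b$, where village $j$ has population $2(b+1-j)$. District $i$ has a right cell, which serves village $i$ and one person served by no other cell. For $i\ge1$ it also has a left cell, which serves village $i-1$.

Run GuidedGreedy with $\beta=0$, so that it always takes the best cell in a district with unused quota. If districts $1,\dots,b$ have quota one, it selects their left cells. After one unit moves from district $b$ to district $0$, it selects only right cells. All $b$ sites change.

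A *list system* $L$ consists of an ordering of each $T_i$. Let $L(d)$ contain the first $d_i$ cells of list $i$, for every $i$.

**Proposition 1.** *A solver is stable if and only if it has the form $d\mapsto L(d)$ for some list system $L$.*

*Proof.* Lists are clearly stable. Conversely, under a stable solver, a move deletes one cell of the donor, adds one cell of the recipient and changes nothing else. Two allocations with the same value of $d_i$ are joined by moves that avoid district $i$. Hence $\sigma(d)\cap T_i$ is a set $S_i(d_i)$ depending only on $d_i$.

The feasible values of $d_i$ form an interval, and any two consecutive values are joined by a move. Thus $S_i(x)\subset S_i(x+1)$. Extend this chain to an ordering of $T_i$. ∎

**The priority list problem.** Let $\mathcal D_K$ be the set of allocations in which each $d_i$ is either zero or at least $K$. In particular, $\mathcal D_1$ contains all allocations. The *loss* of $L$ on $\mathcal D_K$ is the least $\rho$ such that
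$$F(d)\le\rho\, f(L(d))\qquad\text{for all }d\in\mathcal D_K.$$
Our upper bounds hold for all total budgets at once. Each lower bound uses a single budget fixed in advance, so it applies to every stable solver for that budget.

## 4 Proposed Method

### 4.1 Algorithm overview

A list must offer cells that are valuable alone, in case few districts are funded. It must also offer cells that overlap little with other lists, in case many are funded. We alternate between these two kinds. The first cell needs separate treatment, since it may have to serve both purposes.

**Step 1: Choosing the first cells.** Put $\kappa=\sqrt r/2$, $U=[r]$ and $a=\infty$. While some district in $U$ has a cell of positive value, start a new *phase*. Set
$$a\leftarrow\min\Big\{a/2,\ \max_{i\in U,\,c\in T_i}f(c)\Big\},$$
let $X$ be an empty sequence of cells, and repeatedly apply the first applicable rule:

1. If $f(X)>\kappa a$, let $p_i$ be the marginal value of $c_i\in X$ given its predecessors in $X$. Run a clock during which each $c_i\in X$ earns credit at rate $p_i$. As soon as some credit reaches $a$, stop the clock and delete all cells with credit $a$ from $X$.
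2. If some $i\in U$ has a cell $c$ with $f(c\mid X)\ge a$, *select* district $i$. That is, set $c_i=c$, remove $i$ from $U$, and append $c_i$ to $X$ with credit zero.
3. Otherwise, end the phase.

Deletion from $X$ does not undo the choice of $c_i$. Districts that are never selected receive an arbitrary $c_i$.

**Step 2: Greedy within each district.** Let $g_{i,1},g_{i,2},\dots$ be the greedy order for $f$ restricted to $T_i$.

**Step 3: Spreading across districts.** Create $k=\lceil2\sqrt r\rceil$ empty buckets. Put $u_i=\max_{c\in T_i}f(c)$ and $P_i=0$. A district is *unfinished* until it has made $|T_i|$ picks.

Repeatedly take the unfinished district with the smallest $P_i+u_i$. It picks a cell $z\in T_i$ and a bucket $G$ maximizing $f(z\mid G)$, adds this gain to $P_i$, and inserts $z$ into $G$. This is the greedy assignment rule of [7], with $P_i+u_i$ deciding whose turn it is. Denote the picks of district $i$ by $z_{i,1},z_{i,2},\dots$, with repetitions allowed.

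**Step 4: Merging.** The list of district $i$ is
$$c_i,\ g_{i,1},\ z_{i,1},\ g_{i,2},\ z_{i,2},\ \dots,$$
keeping only the first occurrence of each cell.

### 4.2 Theoretical guarantee

All theorems are proved in the appendix.

**Theorem 1.** *Steps 1–4 use polynomially many value queries and arithmetic operations. The resulting lists satisfy*
$$F(d)\le26\sqrt r\,f(L(d))\qquad\text{for every district allocation }d.$$
*For every $r$, there is a coverage instance in which every list system has loss at least $\lfloor\sqrt r\rfloor$ on $\mathcal D_1$.*

The bound depends on neither the budget nor the number of cells.

**Remark 1 (Online budgets).** If $d\le d'$, then $L(d)\subseteq L(d')$. Budgets may therefore arrive over several years and be assigned to districts adversarially. No facility is ever removed, and the guarantee holds in every year.

### 4.3 Supporting a minimum quota

The hard instance for Theorem 1 uses districts that receive exactly one facility. Excluding this case changes the exponent.

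**Theorem 2.** *Every instance has a list system $L$ with loss $O(r^{1/3}\log^2(2n))$ on $\mathcal D_2$. Moreover, there is a second list system $L'$ such that every district allocation $d$ satisfies*
$$F(d)\le O\big(r^{1/3}\log^2(2n)\big)\cdot\frac{f(L(d))+f(L'(d))}{2}.$$

The construction makes a first choice in each district. It then finds disjoint blocks of districts on which these choices do badly, and repairs each block with second choices. An advisor who funds many districts in one block benefits from the repair. An advisor who funds districts in many different blocks benefits from the first choices, as a sampling argument shows.

One might expect a third facility to give exponent $1/4$, and so on. It does not.

**Theorem 3.** *For $r\ge8$, there is a coverage instance with $n\le r^{4/3}$ in which every list system has loss at least $\lfloor r^{1/3}\rfloor/2$ on $\mathcal D_2$. For every fixed $K$ and all large $r$, there is an instance with $n=(K+1)r$, whose objective is a matroid rank function, in which every list system has loss $\Omega(r^{1/3}/\log r)$ on $\mathcal D_K$.*

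The construction for Theorem 2 uses exhaustive search. In the value oracle model, no efficient substitute exists.

**Theorem 4.** *Fix $K\ge1$. Suppose a randomized algorithm makes polynomially many value queries and, on every matroid rank instance with $n=4Kr$, returns with probability at least $2/3$ a list system of loss at most $\rho(r)$ on $\mathcal D_K$. Then $\rho(r)=\Omega(\sqrt r/\log r)$.*

## 5 Conclusions

For monotone submodular objectives and polynomially many cells, the exponent of $r$ in the optimal loss is as follows.

| Minimum positive quota | Best lists | Polynomially many queries |
|---|---|---|
| $1$ | $1/2$ | $1/2$ |
| any fixed $K\ge2$ | $1/3$ | $1/2$ |

These are asymptotic worst-case results. The hard instances let many districts serve the same people, and we make no empirical claim about Ethiopian regions. Three questions remain open: the logarithmic factors in Theorems 2–4, the exponent for coverage functions when $K\ge3$, and whether random lists can beat $1/3$.

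## References

[1] M.-F. Balcan and N. J. A. Harvey. Submodular functions: learnability, structure, and optimization. arXiv:1008.2159. Preliminary version in STOC 2011.

[2] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser and A. Lutz. Incremental submodular maximization: better than greedy. arXiv:2606.28558.

[3] N. Buchbinder, J. Naor and D. Wajc. Chasing submodular objectives, and submodular maximization via cutting planes. arXiv:2511.13605.

[4] D. Choo, Y. Trabelsi, et al. Optimizing health coverage in Ethiopia: a learning-augmented approach and persistent proportionality under an online budget. arXiv:2509.00135.

[5] K. Cohavi and S. Dobzinski. Faster and simpler sketches of valuation functions. arXiv:1407.7269.

[6] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson and M. Zadimoghaddam. A general framework for dynamic consistent submodular maximization. arXiv:2606.04946.

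[7] M. L. Fisher, G. L. Nemhauser and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8, 1978.

[8] K. Fujii. The power of mediators: price of anarchy and stability in Bayesian games with submodular social welfare. arXiv:2506.02655.

[9] M. X. Goemans, N. J. A. Harvey, S. Iwata and V. Mirrokni. Approximating submodular functions everywhere. SODA 2009.

[10] L. Jia, G. Lin, G. Noubir, R. Rajaraman and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. STOC 2005.

[11] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.

[12] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing* 40, 2011.

[13] Y. Trabelsi, G. Xiong, F. Getnet, S. Verguet and M. Tambe. Health facility location in Ethiopia: leveraging LLMs to integrate expert knowledge into algorithmic planning. AAMAS 2026. arXiv:2601.11479.

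## Appendix A: Proofs of Theorems 1–4

### A.1 Proof of Theorem 1

We analyze the first cells and the remaining entries separately.

**Lemma 1.** *For $A\subseteq[r]$, let $t=f(\{c_i:i\in A\})$. Then $F(\mathbf 1_A)\le8\sqrt r\,t$.*

*Proof.* Districts that are never selected contain only cells of value zero. We may remove them from $A$ and assume that $A$ remains nonempty. Let phase $j$ have threshold $a_j$ and final sequence $X_j$. Suppose it selects $r_j$ districts, and let $A_j$ be those in $A$.

Every member of $X$ has marginal value at least $a_j$ given its predecessors. This holds at insertion and is preserved by deletions. Since $f(X_j)\le\kappa a_j$, we get $|X_j|\le\kappa$.

While the clock runs, total credit grows at rate $f(X)>\kappa a_j$. At most $r_ja_j$ credit is issued in the phase, so the clock runs for time at most $r_j/\kappa$. By (2), the cells of $A_j$ together earn credit at rate at most $t$. All but at most $\kappa$ of them reach credit $a_j$. Therefore
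$$a_j|A_j|\le\kappa a_j+r_jt/\kappa.\tag{3}$$

Put $W_j=X_{j-1}$ if $j>1$ and $a_j=a_{j-1}/2$, and put $W_j=\emptyset$ otherwise. Then $f(W_j)\le2\kappa a_j$. Moreover, every cell $c$ of a district selected in phase $j$ satisfies $f(c\mid W_j)\le2a_j$. In the first case this holds because phase $j-1$ ended. In the second it follows from the definition of $a_j$.

Let $j_0$ be the first phase with $A_{j_0}\ne\emptyset$. Then $a_{j_0}\le t$, so $\sum_{j\ge j_0}a_j\le2t$. Applying (1) with $W=\bigcup_{j\ge j_0}W_j$, and then (3), gives
$$F(\mathbf 1_A)\le\sum_{j\ge j_0}\big(2\kappa a_j+2a_j|A_j|\big)\le\Big(8\kappa+\frac{2r}{\kappa}\Big)t=8\sqrt r\,t.\qquad∎$$

**Lemma 2.** *Let $e$ be a district allocation. If $S$ contains $g_{i,j}$ and $z_{i,j}$ for all $i$ and all $j\le e_i$, then $F(e)\le5\sqrt r\,f(S)$.*

*Proof.* Define
$$\lambda=\max_i\ \max\{f(Y):Y\subseteq T_i,\ |Y|\le e_i\}.$$
The greedy guarantee [11] gives $\lambda\le2f(S)$.

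Pause Step 3 at the first moment when no unfinished district has $P_i+u_i\le2\lambda$. Every earlier pick was made with $P_i+u_i\le2\lambda$ and gained at most $u_i$. Hence all $P_i\le2\lambda$ at the pause. The bucket values sum to $\sum_iP_i$, so some bucket then has contents $W$ with $f(W)\le2r\lambda/k$.

Let $O$ attain $F(e)$, and put $O_i=O\cap T_i$. Let $Q_i$ be the total gain of the first $e_i$ picks of district $i$ in the complete run. We claim that $f(O_i\mid W)\le Q_i$. This is trivial if $e_i=0$. Otherwise there are two cases.

*Case (i): district $i$ made at least $e_i$ picks before the pause.* Each of these picks could have used a bucket whose contents were a subset of $W$. Each therefore gained at least $\max_{c\in T_i}f(c\mid W)$, and the claim follows.

*Case (ii): it made fewer.* Then it is unfinished at the pause, and $u_i\le\lambda$ because $e_i\ge1$. Thus $Q_i\ge P_i>\lambda\ge f(O_i\mid W)$.

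Applying (2) within each bucket gives $\sum_iQ_i\le kf(S)$. By (1),
$$F(e)\le\Big(\frac{4r}{k}+k\Big)f(S)\le5\sqrt r\,f(S).\qquad∎$$

*Proof of Theorem 1.* Every phase of Step 1 selects a district, and every run of the clock deletes a cell. So there are at most $r$ of each. Steps 2 and 3 make $n$ picks each. This proves the complexity bound.

Given $d$, let $A=\{i:d_i\ge1\}$. Put $e_i=\lfloor(d_i-1)/2\rfloor$ for $i\in A$ and $e_i=0$ otherwise. Deleting repetitions only moves cells earlier. Hence $L(d)$ contains $c_i$ for all $i\in A$ and satisfies the hypothesis of Lemma 2. Since $d\le2\cdot\mathbf 1_A+2e$, splitting an optimal plan into four parts gives
$$F(d)\le2F(\mathbf 1_A)+2F(e)\le26\sqrt r\,f(L(d)).$$

For the lower bound, take $m=\lfloor\sqrt r\rfloor$ villages of population one. Give each district $m$ cells, the $j$-th of which serves only village $j$. In any list system, some $m$ districts have first cells serving the same village. Give these districts quota one and all others quota zero. Then $f(L(d))=1$ and $F(d)=m$. ∎

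### A.2 Proof of Theorem 2

We first work in a more general model. There are $N$ *agents*, each with a nonempty family of subsets of $V$, called its *actions*. A *choice* $x$ assigns an action $x_i$ to each agent. For a set $A$ of agents, write
$$x(A)=\bigcup_{i\in A}x_i,\qquad\Phi(A)=\max_xf(x(A)).$$
The function $\Phi$ is subadditive. Agents with $\Phi(\{i\})=0$ affect nothing, so we assume there are none.

**Definition.** A *uniform plan* $(B,o,u)$ consists of a nonempty set $B$ of agents, a choice $o$ on $B$, and a number $u>0$ such that $f(o(X))\ge u|X|$ for all $X\subseteq B$. Its *worth* is $u|B|$.

**Lemma 3.** *If every uniform plan within $A$ has worth at most $w$, then $\Phi(A)\le(1+\ln N)w$.*

*Proof.* Take an optimal choice for $A$ and compute its successive marginal values in any order. Sort these values as $p_1\ge p_2\ge\cdots$. If $p_j>0$, then by (2) the agents with the $j$ largest values form a uniform plan with $u=p_j$. Thus $p_j\le w/j$. Sum over $j$. ∎

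The main step finds two good actions for half of the agents.

**Lemma 4.** *There are choices $x,y$ and a set $I$ of at least $N/2$ agents such that, for an absolute constant $C$,*
$$\Phi(A)\le C\,N^{1/3}\log^{5/3}(2N)\,f\big(x(A)\cup y(A)\big)\qquad\text{for all }A\subseteq I.\tag{4}$$

*Proof.* **First actions.** Among the agents not yet grouped, take a uniform plan $(H,o,v)$ maximizing $v^2|H|$. Declare $H$ a *group*. For $i\in H$, set $x_i=o_i$, $v_i=v$ and $\Lambda_i=v|H|$. Repeat until all agents are grouped.

Consider any uniform plan $(B,o,u)$, and order its agents by the time they were grouped. When the group of the $j$-th agent from the end was chosen, the last $j$ agents were all available. They form a uniform plan with the same $u$, so this agent has $v_i\Lambda_i\ge u^2j$. Summing over $j$ gives
$$(u|B|)^2\le2\sum_{i\in B}v_i\Lambda_i.\tag{5}$$
The same comparison with a single agent gives $\Phi(\{i\})\le\sqrt{v_i\Lambda_i}\le\Lambda_i$.

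For each $\Lambda\in\{2^j:j\in\mathbb Z\}$, the agents with $\Lambda\le\Lambda_i<2\Lambda$ form a *class*. Each class is a union of groups, and we treat the classes separately. Fix a nonempty class with $M$ agents, and put $R=M^{1/3}$.

Let $X$ be a subset of the class, and let $H$ be one of its groups, with parameter $v$. Then
$$|X\cap H|\le\frac{f(x(X))}{v}\le\frac{|H|}{\Lambda}\,f(x(X)).$$
Summing over the groups of the class yields
$$f(x(X))\ge\Lambda|X|/M.\tag{6}$$

**Second actions.** Among the agents of the class not yet in a block, look for a uniform plan $(B,o,u)$ with
$$u|B|>R\,f(x(B)).\tag{7}$$
If one exists, declare $B$ a *block*, set $u_B=u$ and $y_i=o_i$ for $i\in B$, and repeat. Agents left outside the blocks receive $y_i=x_i$.

**Retained agents.** By (6) and (7), every block has $u_B>R\Lambda/M$. Hence
$$q_B=\frac{R\Lambda}{4Mu_B}$$
is a probability. Sample the blocks independently with probabilities $q_B$, and let $W$ be the union of $x(B)$ over the sampled blocks. By (7),
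$$\mathbb Ef(W)\le\sum_Bq_B\frac{u_B|B|}{R}\le\frac\Lambda4.$$

*Retain* an agent $i$ of the class if $\mathbb Ef(x_i\mid W)\ge v_i/2$. This is a deterministic condition. Let $Z$ be the set of agents not retained in a group $H$ with parameter $v$. Taking expectations in (1),
$$v|Z|\le f(x(Z))\le\Lambda/4+v|Z|/2.$$
Thus $|Z|\le\Lambda/(2v)\le|H|/2$. Let $I$ consist of the retained agents of all classes. Then $|I|\ge N/2$.

**The bound within a class.** Fix $A\subseteq I$ and put $t=f(x(A)\cup y(A))$. Split the agents of $A$ in our class into $A_0$, those outside the blocks, and $A_1$, those inside. The search for blocks has stopped, so every uniform plan within $A_0$ has worth at most $Rt$.

For each block $B$ meeting $A_1$, choose $i(B)\in A_1\cap B$ with the largest $v_i$. The sums over $B$ below range over these blocks. Go through them in a fixed order, adding $x_{i(B)}$ to an initially empty set $Y$ whenever $B$ is sampled.

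Just before block $B$, the set $Y$ is independent of whether $B$ is sampled, and it is contained in $W$. The expected increase of $f(Y)$ at $B$ is therefore
$$q_B\,\mathbb Ef(x_{i(B)}\mid Y)\ \ge\ q_B\,\mathbb Ef(x_{i(B)}\mid W)\ \ge\ q_Bv_{i(B)}/2.$$
At the end, $Y\subseteq x(A)$. Hence
$$\sum_Bq_Bv_{i(B)}\le2t.\tag{8}$$

The second actions on a block form a uniform plan, so $u_B|A_1\cap B|\le t$. Together with (8), this gives
$$\sum_{i\in A_1}v_i\Lambda_i\le2\Lambda\sum_B\frac{t}{u_B}\,v_{i(B)}=\frac{8Mt}{R}\sum_Bq_Bv_{i(B)}\le16R^2t^2.$$
By (5), every uniform plan within $A_1$ has worth at most $\sqrt{32}\,Rt\le6Rt$. Lemma 3 and subadditivity now give
$$\Phi(A_0\cup A_1)\le7(1+\ln N)M^{1/3}t.\tag{9}$$

**Summing over classes.** Every $i\in A$ has $v_i\le f(x_i)\le t$, and hence $\Lambda_i\le Nt$. Since $\Phi(\{i\})\le\Lambda_i$, the agents with $\Lambda_i\le t/N$ contribute at most $t$ in total. The others lie in at most $2\log_2N+2$ classes, whose sizes sum to at most $N$. By (9) and Hölder's inequality,
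$$\Phi(A)\le t+7(1+\ln N)(2\log_2N+2)^{2/3}N^{1/3}t.\qquad∎$$

**Lemma 5.** *With a larger absolute constant $C$, there are choices $x,y$ for which (4) holds for every set $A$ of agents.*

*Proof.* Apply Lemma 4, fix the two actions of the agents in $I$, and repeat on the remaining agents. The guarantee of a round involves only the actions fixed in that round. Round $j=0,1,\dots$ starts with at most $N/2^j$ agents. Split $A$ by rounds, use subadditivity, and note that $\sum_j2^{-j/3}<5$. ∎

*Proof of Theorem 2.* Create an agent $(i,m)$ for each district $i$ and each integer $m\ge0$ with $2^m\le|T_i|$. Its actions are the subsets of $T_i$ of size $2^m$. Then $N\le\min\{n,\ r\log_2(2n)\}$, so the factor in Lemma 5 is $O(r^{1/3}\log^2(2n))$.

Form list $i$ by concatenating
$$x_{i,0},\ y_{i,0},\ x_{i,1},\ y_{i,1},\ \dots,$$
deleting repetitions and appending any missing cells. This defines $L$. Define $L'$ in the same way, with $x_{i,0}$ and $y_{i,0}$ interchanged in every district. In either system, both actions of $(i,m)$ lie within the first $2^{m+2}-2$ positions.

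Let $d$ be an allocation. If $d_i\ge2$, let $m_i$ be the largest $m$ with $2^{m+2}-2\le d_i$. If $d_i=1$, let $m_i=0$. Put $A=\{(i,m_i):d_i\ge1\}$. Since $d_i\le8\cdot2^{m_i}$, splitting an optimal plan into eight parts gives $F(d)\le8\Phi(A)$.

If $d\in\mathcal D_2$, then $x(A)\cup y(A)\subseteq L(d)$. For every $d$, we have $x(A)\cup y(A)\subseteq L(d)\cup L'(d)$. Both claims now follow from Lemma 5 and subadditivity of $f$. ∎

### A.3 Proof of Theorem 3

For the first claim, use the coverage instance at the end of Appendix A.1 with $m=\lfloor r^{1/3}\rfloor$ villages. There are fewer than $m^2$ pairs of villages, so some $m$ districts serve the same pair with their first two cells. Give these districts quota two and all others quota zero. Then $f(L(d))=2$ and $F(d)=m$.

For the second claim, we use the following case of the main construction in [1].

**Fact (Balcan and Harvey).** *For all large $r$, there are $s=\Theta(r^{1/3})$, $t=O(\log r)$ and a family $\mathcal A$ of $r^2$ subsets of $[r]$, each of size $s$, with the following property. For every $\mathcal B\subseteq\mathcal A$, some matroid on $[r]$ gives rank at most $t$ to every member of $\mathcal B$ and makes every member of $\mathcal A\setminus\mathcal B$ independent.*

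Put $J=K+1$. We first find a coloring $\chi:\mathcal A\to[J]$ such that, for every map $\mu:[r]\to[J]$, some $A\in\mathcal A$ has at least $s/J$ elements $i$ with $\mu(i)=\chi(A)$.

For fixed $\mu$ and $A$, at least one color works. A uniformly random coloring therefore fails for some $\mu$ with probability at most $J^r(1-1/J)^{r^2}$. This is less than one for large $r$, so $\chi$ exists.

For each $j\in[J]$, take a matroid in which the sets of color $j$ are independent and all other sets in $\mathcal A$ have rank at most $t$. Call its rank function $\operatorname{rk}_j$. Let $T_i=\{i\}\times[J]$, and call $j$ the *type* of cell $(i,j)$. Define
$$S_j=\{i:(i,j)\in S\},\qquad f(S)=\sum_{j=1}^J\operatorname{rk}_j(S_j).$$
This is the rank function of a direct sum of matroids.

Given $L$, let $\mu(i)$ be the type of the last cell in list $i$. Choose $A$ as above, with color $j$. Take $A'\subseteq A$ of size $\lceil s/J\rceil$ on which $\mu=j$, and set $d=K\mathbf 1_{A'}$.

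The set $L(d)$ has no cell of type $j$, so $f(L(d))\le Kt$. Selecting the cells of type $j$ shows that $F(d)\ge|A'|\ge s/J$. The loss is thus at least $s/(JKt)=\Omega(r^{1/3}/\log r)$. ∎

### A.4 Proof of Theorem 4

Use cells and types as in Appendix A.3, now with $J=4K$. Let $Q\ge1$ bound the number of queries. Put $s=\lfloor\sqrt r/2\rfloor$ and $t=\lceil\log_2(8JQ)\rceil=O(\log r)$.

Choose a type $j^*$ and an $s$-element set $A\subseteq[r]$ uniformly and independently. Define
$$f_0(S)=\sum_j\min\{|S_j|,s\},$$
$$f_1(S)=\min\{|S_{j^*}|,s\}+\sum_{j\ne j^*}\min\{|S_j|,\ s,\ t+|S_j\setminus A|\}.$$
Both are rank functions of direct sums of truncated partition matroids.

Fix the algorithm's random bits and run it on $f_0$. Its queries and its output $L$ do not depend on $(j^*,A)$.

If $f_0(S)\ne f_1(S)$, then some $j$ satisfies $t+|S_j\setminus A|<\min\{|S_j|,s\}$. This forces $|S_j|<2s$ and $|S_j\cap A|>t$. For a fixed set $S_j$ of size below $2s$,
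$$\Pr\big[|S_j\cap A|\ge t\big]\le\binom{2s}{t}\Big(\frac sr\Big)^t\le\Big(\frac{2s^2}{r}\Big)^t\le2^{-t}.$$
By a union bound over queries and types, the algorithm also outputs $L$ on $f_1$ with probability at least $7/8$.

For any $A$, the length-$K$ prefixes of its districts contain $Ks$ cells in total. Hence at most $2K$ types occur in more than $s/2$ of these prefixes. With probability at least $1/2$, there is therefore a set $A'\subseteq A$ of $\lceil s/2\rceil$ districts whose prefixes all omit type $j^*$. For $d=K\mathbf 1_{A'}$ and objective $f_1$, we then have
$$f_1(L(d))\le Jt,\qquad F(d)\ge s/2.$$

Thus, with probability at least $3/8$, the output on $f_1$ has loss at least $s/(2Jt)$. Averaging over the random bits, some fixed pair $(j^*,A)$ produces this loss with probability at least $3/8>1/3$. It follows that $\rho(r)\ge s/(2Jt)=\Omega(\sqrt r/\log r)$. ∎
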